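# Guided Learning of Deep ReLU Networks: The Step-Size Determines the Generalization Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the generalization rate of guided learning (GULF), and hence of iterated self-distillation, for wide ReLU networks of depth $L$ trained with weight decay. For Barron-type targets, $n$ samples, step-size $\alpha$ and exactly solved stages, the worst-case long-run excess risk is $n^{-1/2}(1+\alpha\sqrt n)^{1-2/L}$ up to logarithmic factors. This holds for both the squared loss and the binary cross-entropy loss. Small steps therefore attain the minimax rate $n^{-1/2}$ at every fixed depth, without early stopping, and they are necessary once $L\ge3$.

## 1. Introduction

This paper asks why training a network in many small guided stages can generalize better than minimizing its regularized loss directly. Johnson and Zhang (2020) introduced such a procedure, GULF. Each stage fits the model to a guide that lies a step $\alpha$ ahead of it, and self-distillation is a special case.

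They proved that the stages decrease a fixed regularized loss. In their experiments, however, direct training on that same loss did worse. They suggested that staying near the previous model controls complexity. Their convergence theorem cannot confirm this, because it does not distinguish between stationary points.

We prove this explanation for deep ReLU networks and quantify it. With the best weight decay, the worst-case excess risk is, up to logarithmic factors,

$$r=n^{-1/2}\,(1+\alpha\sqrt n)^{1-2/L}.\tag{1}$$

- For $\alpha\le n^{-1/2}$, the rate is $n^{-1/2}$, which no estimator can improve.
- For $L\ge3$, larger steps are polynomially worse. The endpoint $\alpha=1$ is direct minimization, with rate $n^{-1/L}$.
- For $L=2$, where weight decay induces a convex penalty on functions, the step-size does not affect the rate.

The upper bound allows every stage to be solved to global optimality over all layers. It assumes no norm constraint, linearization or landscape condition. Two facts drive the proof. Guided learning follows an ideal noiseless path, paying only the marginal cost of moving along it. And any deep network can be multiplied by a smooth function near one at a small marginal cost, whatever features it has learned. Together these facts exclude a range of weight norms, and a small step cannot jump across that range.

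Most quantitative theory of self-distillation concerns linear or kernel models (Mobahi et al., 2020; Borup and Andersen, 2021; Das and Sanghavi, 2023; Pareek et al., 2024; Dang et al., 2026; Lecoiu et al., 2026). Allen-Zhu and Li (2023) prove a gain for two-layer networks on multi-view data. We know of no earlier rate for self-distillation of deep networks with all layers trained.

**Notation.** $\langle\cdot\rangle$ is the mean over the training set. Norms of vectors and matrices are Euclidean and Frobenius, and $\sigma(u)=u_+=\max(u,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that $n$ exceeds an absolute constant.

## 2. Guided Learning of Deep ReLU Networks

### 2.1 Framework

**Data and loss.** The $n$ training pairs are i.i.d., with $x$ in the unit ball of $\mathbb R^d$ and $y\in[-1,1]$. The dimension $d$ is arbitrary. We assume that $\eta(x)=\mathbb E[y\mid x]$ satisfies $|\eta|\le0.9$; any constant below one would do. The loss is

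$$\ell_y(u)=\psi(u)-yu,\qquad \psi(u)=u^2/2\quad\text{or}\quad\psi(u)=\log\cosh u .$$

Up to terms independent of $u$, these are the squared loss and the cross-entropy loss for labels $\pm1$. Their Bregman divergence is $D(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)$. The Bayes predictor is $f^B=(\psi')^{-1}(\eta)$, and the excess risk is

$$\mathcal E(f)=\mathbb E\,D(f(x),f^B(x)).$$

**Model.** With $\tilde x=(x,1)$, $L\ge2$ and $\theta=(W_1,\dots,W_L)$, let

$$N_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\tilde x)),\qquad f_\theta=N_\theta-b .$$

The output offset $b\ge1$ is fixed. The first hidden layer has more than $n^2$ units, and the other widths are arbitrary. Put

$$R(\theta)=\tfrac12b^{-2/L}\|\theta\|^2,\qquad S(\theta)=R(\theta)-\tfrac L2,\qquad V(\theta)=\prod_l\|W_l\| .$$

Thus $R$ is ordinary weight decay in convenient units. The AM–GM inequality gives $R\ge\frac L2(V/b)^{2/L}$, and rescaling the layers achieves equality without changing $N_\theta$ (cf. Neyshabur et al., 2015). Hence

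$$|N_\theta|\le\sqrt2\,V,\qquad V/b\le F(S):=(1+2S/L)^{L/2}\le e^S.\tag{2}$$

**Targets.** We use the spectral class of Barron (1993), in the second-order form of Klusowski and Barron (2018). For $g$ on the unit ball, let

$$\|g\|_{\mathcal A}=\inf\Big\{\int(1+\|\omega\|)^2\,d|\pi|\ :\ g(x)=\int\cos(\omega^\top x+\vartheta)\,d\pi(\omega,\vartheta)\Big\},$$

where $\pi$ is a signed measure. This is a Banach algebra norm that dominates the supremum norm.

For a reference function $\eta^\circ$ with $|\eta^\circ|\le0.9$, set $\phi^\tau=(\psi')^{-1}(\tau\eta^\circ)$ for $\tau\in[0,1]$. Let $A(\eta^\circ)$ be the Lipschitz constant of $\tau\mapsto\phi^\tau$ in $\|\cdot\|_{\mathcal A}$.

For the squared loss, $A(\eta^\circ)=\|\eta^\circ\|_{\mathcal A}$. For cross-entropy, $\partial_\tau\phi^\tau=\eta^\circ/(1-\tau^2\eta^{\circ2})$. In both cases $A$ is finite for every $C^\infty$ function, and $\|\eta^\circ\|_{\mathcal A}\le\frac12$ implies $A\le1$.

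### 2.2 Algorithm

We study the second-order method GULF2 of Johnson and Zhang, writing $f_t=f_{\theta_t}$.

> **Algorithm 1.** Meta-parameters: $\alpha\in(0,1]$ and $\mu>0$.
>
> 1. Let $\theta_0$ have one path of weights $b^{1/L}$ from the constant input to the output, and zeros elsewhere. Then $f_0=0$ and $S(\theta_0)=0$.
> 2. For $t=0,1,\dots$, obtain $\theta_{t+1}$ by minimizing
> $$Q_t(\theta)=\big\langle(1-\alpha)D(f_\theta,f_t)+\alpha\,\ell_y(f_\theta)\big\rangle+\alpha\mu R(\theta).$$

Up to a constant, the data term is $\langle\ell_{q_t}(f_\theta)\rangle$ with soft labels $q_t=(1-\alpha)\psi'(f_t)+\alpha y$. Each stage is therefore a self-distillation step.

A run is **exact** if each $\theta_{t+1}$ is a global minimizer of $Q_t$. It is **admissible** if $Q_t(\theta_{t+1})\le Q_t(\theta)$ for every $\theta$ obtained from $\theta_t$ by replacing $W_1,W_2$ and multiplying the other layers by nonnegative scalars. Exact runs exist by coercivity and are admissible. An admissible run may change all layers.

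### 2.3 Following the guide

Put $\tau_t=1-(1-\alpha)^t$ and $\phi_t=\phi^{\tau_t}$. This is the path that an unrestricted, unregularized model would follow on the noiseless labels $\eta^\circ$. Let $e_t=f_t-\phi_t$ and $\xi=y-\eta^\circ$.

Write $\Lambda(m,e)=D(\phi+e,\phi)$, where $\psi'(\phi)=m$. Define

$$U_t(e)=\frac{\Lambda(\tau_{t+1}\eta^\circ,e)-(1-\alpha)\Lambda(\tau_t\eta^\circ,e)}{\alpha},\qquad P_t=\langle U_t(e_t)-\xi e_t\rangle+\mu S(\theta_t).$$

The first proposition holds for every model and regularizer.

**Proposition 2.1.** *We have $U_t\ge U_{t+1}\ge\Lambda(\eta^\circ,\cdot)$. Let $\bar u=\phi_{t+1}+e_t$. If $Q_t(\theta_{t+1})\le Q_t(\tilde\theta)$ and $f_{\tilde\theta}=\bar u+z$ on the training inputs, then*

$$P_{t+1}\le P_t+\mu\big(R(\tilde\theta)-R(\theta_t)\big)+\big\langle(U_t'(e_t)-\xi)z+\alpha^{-1}D(\bar u+z,\bar u)\big\rangle .$$

To use it, we must add $\phi_{t+1}-\phi_t$ to an unknown deep network at a cost proportional to that increment. A parallel branch is too expensive, since a branch of amplitude $\delta$ costs about $L\delta^{2/L}$. We use multiplication instead.

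**Proposition 2.2.** *For every $\theta$ and every $g$ with $\|g\|_{\mathcal A}\le1$, there is a $\tilde\theta$, obtained by replacing $W_1,W_2$ and rescaling the other layers, such that*

$$R(\tilde\theta)\le(1+C\|g\|_{\mathcal A}\log n)^{2/L}R(\theta)$$

*and, on the training inputs,*

$$|N_{\tilde\theta}-(1+g)N_\theta|\le C\,V(\theta)\,\|g\|_{\mathcal A}/n .$$

### 2.4 Generalization analysis

Recall the rate $r$ from (1). All proofs appear in Appendix A.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Fix $\eta^\circ$, and let $A\ge A(\eta^\circ)$ and $\varepsilon=\|\eta-\eta^\circ\|_\infty$. Let $b\ge\max(1,C_0A)$ and $\Gamma=C_0n^{C_0A/b}$. Assume that*

$$\Gamma\big(\varepsilon^2+b^2r\sqrt{L+\log n}\big)\le\mu\le\frac1{\Gamma L}.$$

*Then, with probability at least $1-1/n$, every admissible run satisfies, for all $t\ge0$,*

$$V(\theta_t)\le\Gamma b,\qquad \mathcal E(f_t)\le\Gamma\mu+C_0(1-\alpha)^{2t}.$$

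If $b$ is of order $A\log n$, then $\Gamma$ is a constant. A large constant $b$ costs only a small power of $n$. The next theorem shows that the dependence on both $\alpha$ and $L$ in (1) is correct.

**Theorem 2.2.**

*(a) Let $L\ge3$, and assume $r\ge Cb^3L\log^2n/\sqrt n$. There is a distribution with $y\in\{\pm1\}$ and $A(\eta)\le1$ for which the following holds with probability at least $1/2$. Simultaneously for all $\mu>0$, every exact run satisfies*

$$\liminf_{t\to\infty}\mathcal E(f_t)\ge\frac{c\,r}{b^2L\log^2n}.$$

*(b) For every estimator $\hat f$, there is a distribution with $y\in\{\pm1\}$ and $A(\eta)\le1$ under which $\mathcal E(\hat f)\ge c/\sqrt n$ with probability at least $1/4$.*

Part (a) applies even when weight decay is tuned with knowledge of the test risk.

**Corollary 2.1.** *Fix $L\ge2$, let $b=\log n$, and let $n$ be large in terms of $L$. Consider exact runs with any $\alpha\in(0,1]$, on distributions with $A(\eta)\le1$.*

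1. *For a suitable $\mu$ and every such distribution, with probability at least $1-1/n$, we have $\mathcal E(f_t)\le C_L\,r\log^{5/2}n$ for all $t\ge\alpha^{-1}\log n$.*
2. *However $\mu$ is chosen from the data, for every sufficiently large $t$, some such distribution gives $\mathcal E(f_t)\ge c_L\,r/\log^5n$ with probability at least $1/4$.*

The first claim is Theorem 2.1 with $\eta^\circ=\eta$ and the smallest permitted $\mu$. The second follows from Theorem 2.2(a) and Fatou's lemma when the assumptions of (a) hold, and from (b) otherwise.

The theorems also cover growing depth. For $L=\lceil\log n\rceil$ and $b=\log n$, the step $\alpha=n^{-1/2}$ gives risk $n^{-1/2}\,\mathrm{polylog}(n)$. Exact runs with any constant step have worst-case long-run risk at least $1/\mathrm{polylog}(n)$.

## 3. Discussion

**Why the guide helps.** Every admissible run decreases $\langle\ell_y(f_\theta)\rangle+\mu R(\theta)$, which is the $\alpha$-regularized loss of Johnson and Zhang. Fix $L\ge3$, and take the distribution of Theorem 2.2(a) for $\alpha=1$. Up to logarithms, every global minimizer of this loss has risk at least $n^{-1/L}$. A small-step run on the same loss keeps risk $n^{-1/2}$ forever after its initial phase. Guidance thus selects a good region that contains no global minimizer.

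**The step-size.** Memorizing noise to amplitude $\alpha$ lowers the stage loss by about $\alpha^2$. In the worst case it costs a penalty of only $\alpha\mu(\alpha\sqrt n)^{2/L}$. Preventing it requires $\mu\gtrsim\alpha(\alpha\sqrt n)^{-2/L}$, and this much weight decay causes excess risk of order $\mu$. This calculation is the origin of (1). It agrees qualitatively with Johnson and Zhang's finding that the benefit fades as $\alpha$ approaches one.

**Relation to other work.** That depth makes interpolation cheap under weight decay appears in Jacot (2023) and Timor et al. (2023). Ongie and Parhi (2026) study the nonconvexity of the induced penalty. Golowich et al. (2018) bound generalization given a bound on $V$; Theorem 2.1 shows that guidance supplies that bound.

Zhang and Wang (2023) obtain nonparametric rates for parallel networks, under an assumption linking the penalized and constrained problems. Vaškevičius et al. (2020) show that early-stopped mirror descent on convex problems satisfies inequalities like those of empirical risk minimizers. Proposition 2.1 plays a similar role without convexity of the model.

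**Scope.** The results are statistical, and an admissible stage may be hard to compute. The model has a scalar output, a fixed offset, and no biases after the first layer. It is initialized at the zero predictor. The lower bound uses high-dimensional inputs and concerns exact runs as $t\to\infty$, so it does not cover early stopping or the implicit bias of SGD.

## 4. Conclusion

For deep ReLU networks, the step-size of guided learning controls the generalization rate through (1). Small functional steps keep the weight norm bounded even when each stage searches the whole parameter space. This gives the minimax rate, up to logarithms, at every fixed depth.

## References

- Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
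- Borup, K. and Andersen, L. Even your teacher needs guidance. arXiv:2102.13088, 2021.
- Dang, H., Patil, P. and Rinaldo, A. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565, 2026.
- Das, R. and Sanghavi, S. Understanding self-distillation in the presence of label noise. ICML, 2023.
- Golowich, N., Rakhlin, A. and Shamir, O. Size-independent sample complexity of neural networks. COLT, 2018.
- Jacot, A. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
- Johnson, R. and Zhang, T. Guided learning of nonconvex models through successive functional gradient optimization. ICML, 2020.
- Klusowski, J. and Barron, A. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. IEEE Trans. Inf. Theory, 2018.
- Lecoiu, R., Mukherjee, D. and Sur, P. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
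- Mobahi, H., Farajtabar, M. and Bartlett, P. Self-distillation amplifies regularization in Hilbert space. NeurIPS, 2020.
- Neyshabur, B., Tomioka, R. and Srebro, N. Norm-based capacity control in neural networks. COLT, 2015.
- Ongie, G. and Parhi, R. Representation costs in data science. arXiv:2606.14954, 2026.
- Pareek, D., Du, S. and Oh, S. Understanding the gains from repeated self-distillation. arXiv:2407.04600, 2024.
- Timor, N., Vardi, G. and Shamir, O. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
- Vaškevičius, T., Kanade, V. and Rebeschini, P. The statistical complexity of early-stopped mirror descent. NeurIPS, 2020.
- Zhang, K. and Wang, Y.-X. Deep learning meets nonparametric regression. ICLR, 2023.

## A. Proofs

### A.1 Proof of Proposition 2.1

For the two losses, $\Lambda(m,e)$ equals $e^2/2$ and $\log(\cosh e+m\sinh e)-me$, respectively. Thus $k(\tau)=\Lambda(\tau\eta^\circ,e)$ is concave.

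If $\alpha=1$, then $U_t(e)=k(1)$ for all $t$. Otherwise, since $\tau_{t+1}=(1-\alpha)\tau_t+\alpha$, the number $U_t(e)$ is the value at $1$ of the secant of $k$ through $\tau_t$ and $\tau_{t+1}$. Consecutive secants share a point and have nonincreasing slopes. Each lies above $k$ at $1$. This proves the first claim.

Let $H=\ell_{q_t}$. At each training point, as a function of $e$,

$$H(\phi_{t+1}+e)=\alpha\big(U_t(e)-\xi e\big)+(1-\alpha)D(\phi_t+e,\phi_t+e_t)+\text{const}.$$

Indeed, both sides have derivative $\psi'(\phi_{t+1}+e)-(1-\alpha)\psi'(f_t)-\alpha y$. The divergence is nonnegative and vanishes, together with its derivative, at $e=e_t$. Therefore

$$H(f_{t+1})-H(\bar u)\ge\alpha\big[U_t(e_{t+1})-\xi e_{t+1}-U_t(e_t)+\xi e_t\big],$$

$$H(\bar u+z)-H(\bar u)=\alpha(U_t'(e_t)-\xi)z+D(\bar u+z,\bar u).$$

Substitute these into $Q_t(\theta_{t+1})\le Q_t(\tilde\theta)$, divide by $\alpha$, and use $U_{t+1}\le U_t$. ∎

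### A.2 Proof of Proposition 2.2

For a function $p$ on the training inputs, let $\|p\|_{\mathcal B}$ be the least $\sum_j|o_j|$ over representations $p=\sum_jo_j\sigma(w_j^\top\tilde x)$ with unit vectors $w_j$. This is the gauge of a compact symmetric convex set, so the triangle inequality extends to integrals.

For smooth $G$, Taylor's formula reads

$$G(u)=G(0)+G'(0)u+\int_0^\infty\big[G''(s)\sigma(u-s)+G''(-s)\sigma(-u-s)\big]ds .$$

It follows that, for every vector $w$,

$$\|G(w^\top\tilde x)\|_{\mathcal B}\le|G(0)|+2\|w\||G'(0)|+3\|w\|\int_{|s|\le\sqrt2\|w\|}|G''(s)|\,ds.\tag{3}$$

Applying this to cosines gives the known bound $\|g\|_{\mathcal B}\le9\|g\|_{\mathcal A}$.

**Step 1: One neuron.** Let $u=w^\top\tilde x$ with $\|w\|=1$. We claim that some $p$ satisfies

$$\|p\|_{\mathcal B}\le C\|g\|_{\mathcal A}\log n,\qquad|p-g\,\sigma(u)|\le C\|g\|_{\mathcal A}/n.\tag{4}$$

By convexity and closedness, it suffices to treat $g=\cos(\omega^\top x+\vartheta)$, with $\|g\|_{\mathcal A}$ replaced by $M^2$, where $M=1+\|\omega\|$.

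The identity on $[-1,1]$ extends to a smooth compactly supported function. Hence $\|u\|_{\mathcal A}\le C$ and $\|ug\|_{\mathcal B}\le CM^2$. Since $\sigma(u)=(u+|u|)/2$, it remains to approximate $|u|g$.

Let $v=\omega^\top x/\|\omega\|$, using any unit direction if $\omega=0$. Multiply $\cos(\|\omega\|v+\vartheta)$ by a fixed smooth cutoff equal to one on $[-1,1]$. Then subtract a bounded multiple of a fixed bump supported outside $[-1,1]$, so that the result $h$ has integral zero. We have $g=h(v)$ on the ball.

Write $h(v)=\int\hat h(\zeta)e^{i\zeta v}d\zeta$. The function $\hat h$ vanishes at zero. It is a combination, with bounded coefficients, of fixed Schwartz functions centered at $0$ and $\pm\|\omega\|$. Consequently,

$$\int\frac{|\hat h|}{|\zeta|}\le C,\qquad\int(1+|\zeta|)^j|\hat h|\le CM^j\quad(0\le j\le3),\qquad\big\||\zeta|\hat h\big\|_{H^1}\le CM .$$

Define the real function

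$$G(v)=-\frac1\pi\int\frac{\hat h(\zeta)}{|\zeta|}e^{i\zeta v}d\zeta .$$

Then $|G|,|G'|\le C$. Cauchy–Schwarz and Plancherel give $\int|G''|\le C\||\zeta|\hat h\|_{H^1}\le CM$.

Put $\Delta_\lambda=G(v+\lambda u)+G(v-\lambda u)-2G(v)$. The identity $\int_0^\infty(2-2\cos s\lambda)\lambda^{-2}d\lambda=\pi|s|$ and Fubini's theorem yield

$$|u|\,h(v)=\int_0^\infty\Delta_\lambda\,\lambda^{-2}\,d\lambda .$$

This is a rescaling of the classical integral formula for the half-Laplacian. We split the integral into three ranges.

- The range $\lambda>n$ contributes at most $C/n$ in absolute value, and we discard it.
- For $1/M\le\lambda\le n$, (3) gives $\|\Delta_\lambda\|_{\mathcal B}\le CM(1+\lambda)$. This range contributes norm at most $CM(M+\log(nM))\le CM^2\log n$.
- For $\lambda<1/M$, we have $\Delta_\lambda/\lambda^2=u^2\int_{-1}^1(1-|s|)G''(v+s\lambda u)\,ds$. Its $\mathcal A$-norm is at most $C\int|\zeta|(1+2|\zeta|)^2|\hat h|\le CM^3$. This range contributes norm at most $CM^2$.

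This proves (4).

**Step 2: The network.** Write

$$Z=W_2\sigma(W_1\tilde x)=\sum_jo_j\sigma(w_j^\top\tilde x),\qquad\|w_j\|=1 .$$

By Cauchy–Schwarz, $\sum_j\|o_j\|\le B:=\|W_1\|\|W_2\|$. Take $p_j$ from (4) for each neuron, and set $\tilde Z=Z+\sum_jo_jp_j$. This is a sum of neurons of total weight at most $\tilde B=B(1+C\|g\|_{\mathcal A}\log n)$. On the training inputs,

$$\|\tilde Z-(1+g)Z\|\le CB\|g\|_{\mathcal A}/n .$$

Project the outgoing vectors onto the span of $\tilde Z(x_1),\dots,\tilde Z(x_n)$. This preserves those values and does not increase the total weight. The array of values now lies in a space of dimension at most $n^2$. By Carathéodory's theorem, $n^2+1$ neurons represent it with total weight at most $\tilde B$. Balancing each neuron gives $\|\tilde W_1\|\|\tilde W_2\|\le\tilde B$.

The map from $Z$ to the output is positively homogeneous, with Lipschitz constant at most $\prod_{l\ge3}\|W_l\|$. Since $1+g\ge0$, the approximation bound follows. Also $V(\tilde\theta)\le(1+C\|g\|_{\mathcal A}\log n)V(\theta)$, and rebalancing the layers gives the bound on $R$. ∎

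### A.3 Proof of Theorem 2.1

Throughout, constants other than $C_0$ do not depend on $C_0$, which is chosen last.

**Step 1: Scalar estimates.** Let $\rho(e)=e^2$ for the squared loss and $\rho(e)=\min(e^2,|e|)$ for cross-entropy. Then $\rho(e+e')\le C(\rho(e)+\rho(e'))$. Integrating $\psi''$ gives

$$c\rho(e)\le D(\phi+e,\phi)\le C\rho(e)\qquad(|\phi|\le3).\tag{5}$$

In particular, $U_t\ge c\rho$ by Proposition 2.1. For $|\psi'(\phi)|\le0.9$, $|g|\le\frac12$ and all real $e,u$, we also have

$$|U_t'(e)|\le C(1+\rho(e)),\qquad|eU_t'(e)|\le C\rho(e),\tag{6}$$

$$D(\phi+e+ge,\phi+e)\le Cg^2\rho(e),\tag{7}$$

$$\ell_y(\phi+e)-\ell_y(u)-(\alpha^{-1}-1)D(u,\phi+e)\le C(\alpha+\rho(e)).\tag{8}$$

With $u_0=\phi+e$, the left side of (8) equals $(y-\psi'(u_0))(u-u_0)-D(u,u_0)/\alpha$. For the squared loss, this is at most $\alpha(y-u_0)^2/2$, and (6) and (7) are immediate.

For cross-entropy, $\partial_e\Lambda=(1-m^2)\tanh e/(1+m\tanh e)$. This function and its $m$-derivative are bounded by $C|\tanh e|$. Since $\tau_{t+1}-\tau_t\le\alpha$, we get $|U_t'(e)|\le C|\tanh e|$, which proves (6). On the segment in (7) we have $\psi''\le C\exp(-|e|)$, which proves (7).

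For cross-entropy, the left side of (8) is at most $\ell_y(u_0)-\inf\ell_y\le C(1+|e|)$. This suffices if $|e|>1$ or $\alpha\ge c$. Otherwise $|u_0|\le3$, and (5) bounds it by $\sup_s(2|s|-c\rho(s)/\alpha)\le C\alpha$.

**Step 2: A deterministic envelope.** Put

$$a=A/b,\qquad s_t=\tau_{t+1}-\tau_t,\qquad g_t=\frac{\phi_{t+1}-\phi_t}{b+\phi_t}.$$

Then $s_t\le\alpha$ and $\sum_ts_t=1$. Since $\|\phi_t\|_{\mathcal A}\le A\le b/4$, a Neumann series gives $\|g_t\|_{\mathcal A}\le2as_t$.

Choose $\kappa=Ca\log n$ so that the factor in Proposition 2.2 for $g_t$ is at most $(1+\kappa s_t)^{2/L}$. Define

$$X_0=3,\qquad X_{t+1}=X_t+s_t\big[2\kappa(1+2X_t/L)+X_t\big].$$

Let $Y_t=\log F(X_t)$. Concavity and $s/(1+s)\le\log(1+s)$ give $Y_{t+1}-Y_t\le s_t(2\kappa+Y_t)$. Hence $Y_t\le3(3+2\kappa)$, and $\bar X=\sup_tX_t$ satisfies

$$\bar X\le F(\bar X)\le\Gamma_0:=\exp(9+6\kappa).$$

Bernoulli's inequality gives $F(K\bar X)\le\Gamma_0^K$ for $K\ge1$. For large $C_0$, the number $\Gamma$ exceeds any prescribed constant multiple of any prescribed power of $\Gamma_0$.

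**Step 3: Uniform deviations.** Let $\nu=\sqrt{(L+\log n)/n}$. By Golowich et al. (2018, Theorem 1), depth-$L$ ReLU networks with $\|W_l\|\le M_l$, on inputs of norm at most $B$, have Rademacher complexity at most

$$B\big(\sqrt{2L\log2}+1\big)\prod_lM_l\big/\sqrt n .$$

By homogeneity, $\{N_\theta:V(\theta)\le1\}$ therefore has complexity at most $C\nu$.

The functions $\phi_t$ and $g_t/s_t$ (when $s_t>0$) belong to the families

$$\phi^\tau\qquad\text{and}\qquad(b+\phi^\tau)^{-1}\int_0^1(\partial_\tau\phi)^{\tau+s(\tau'-\tau)}\,ds .$$

Both are uniformly bounded and Lipschitz in $(\tau,\tau')\in[0,1]^2$, with absolute constants.

Write $f_\theta-\phi_t=N_\theta-(b+\phi_t)$. Apply symmetrization, contraction and McDiarmid's inequality on a $1/n$-net of $(\tau,\tau')$, and then scale in $V$. With probability at least $1-1/(2n)$, for all $\theta$ and $t$, the function $e=f_\theta-\phi_t$ satisfies

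$$|\langle(y-\eta)e\rangle|\le C\nu(b+V(\theta)),\qquad|\langle(y-\eta)g_te\rangle|\le Cs_t\nu(b+V(\theta)).$$

On the range of networks with $V\le\Gamma_0^2b$, the loss $D(\cdot,f^B)$ is $C\Gamma_0^2b$-Lipschitz. The same tools give, with probability at least $1-1/(2n)$,

$$\mathcal E(f_\theta)\le\langle D(f_\theta,f^B)\rangle+C\Gamma_0^4b^2\nu\qquad\text{whenever }V(\theta)\le\Gamma_0^2b.\tag{9}$$

We work on both events. Since $\varepsilon\le1/\Gamma$, we have $\varepsilon|e|\le\frac12U_t(e)+C\varepsilon^2$. Thus, for an absolute $C_1\ge1$ and

$$E(S)=C_1\varepsilon^2+C_1\nu b(1+F(S)),$$

inequality (2) gives

$$|\langle\xi e\rangle|\le\tfrac12\langle U_t(e)\rangle+E(S(\theta)),\qquad|\langle\xi g_te\rangle|\le s_t\big[a\langle U_t(e)\rangle+E(S(\theta))\big].\tag{10}$$

**Step 4: The range where the penalty dominates the noise.** Let $S_{\max}=C_2\max(\bar X,\alpha/\mu)$, where the absolute constant $C_2\ge2$ is fixed in Step 5. We claim that

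$$E(S)\le\mu(1+S_+)/8\qquad\text{for }-L/2\le S\le S_{\max}.\tag{11}$$

Since $F$ is increasing and convex, it suffices to check $S=0$ and $S=S_{\max}$. The bound $\mu\ge\Gamma(\varepsilon^2+\nu b)$ gives $E(C_2\bar X)\le\mu/8$. This covers $S=0$ and the case $S_{\max}=C_2\bar X$.

In the remaining case $\alpha\ge3\mu$. Put $K=\alpha/(8C_1\nu b)$, so that $3\le K\le\alpha\sqrt n$. The hypothesis on $\mu$ gives $\mu\ge\Gamma\nu bK^{1-2/L}$. Therefore

$$S_{\max}\le\frac{8C_1C_2}{\Gamma}K^{2/L}\le\tfrac12K^{2/L}\le\tfrac L2\big(K^{2/L}-1\big).$$

The last step uses $\frac L2(1-3^{-2/L})\ge\frac23$. Hence $F(S_{\max})\le K$ and $E(S_{\max})\le\mu/8+\alpha/8$, which proves (11).

**Step 5: Induction.** Write $S_t=S(\theta_t)$. We prove that

$$P_t\le\mu(X_t-3),\qquad S_t\le2X_t,\qquad\langle U_t(e_t)\rangle\le2\mu X_t.\tag{12}$$

At $t=0$ all three left sides vanish. Assume (12) at time $t$. Then $V(\theta_t)\le\Gamma_0^2b$.

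*The potential stays small.* Apply Proposition 2.2 to $\theta_t$ and $g_t$. By admissibility, $Q_t(\theta_{t+1})\le Q_t(\tilde\theta)$. Since $(1+g_t)(b+\phi_t)=b+\phi_{t+1}$,

$$f_{\tilde\theta}=\bar u+z,\qquad z=g_te_t+\delta,\qquad|\delta|\le C\Gamma_0^2b\,as_t/n\le as_t\mu .$$

Moreover,

$$R(\tilde\theta)-R(\theta_t)\le\kappa s_t(1+2S_t/L)\le2\kappa s_t(1+2X_t/L).$$

By convexity, (7) and $\psi''\le1$,

$$D(\bar u+z,\bar u)\le\tfrac12D(\bar u+2g_te_t,\bar u)+\tfrac12D(\bar u+2\delta,\bar u)\le Cg_t^2\rho(e_t)+\delta^2 .$$

Combine this with (6), (10), (11) and $s_t\le\alpha$. The last term in Proposition 2.1 is at most

$$s_t\big[Ca(\langle U_t(e_t)\rangle+\mu)+E(S_t)\big]\le s_t\mu\big[CaX_t+(1+2X_t)/8\big]\le s_t\mu X_t,$$

because $a\le1/C_0$. Thus $P_{t+1}\le\mu(X_{t+1}-3)$.

*The norm cannot jump far.* From $Q_t(\theta_{t+1})\le Q_t(\theta_t)$ and (8),

$$\mu(S_{t+1}-S_t)\le C(\alpha+\langle\rho(e_t)\rangle)\le C(\alpha+\mu X_t).$$

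Hence $S_{t+1}\le S_{\max}$ for a suitable absolute $C_2$.

*The norm is in fact small.* We may now apply (10) and (11) at time $t+1$. They give

$$\tfrac12\langle U_{t+1}(e_{t+1})\rangle+\mu\big(S_{t+1}-\tfrac18(S_{t+1})_+\big)\le\mu(X_{t+1}-2).\tag{13}$$

If $S_{t+1}\ge-2$, this proves the other two parts of (12).

If $S_{t+1}<-2$, then (2) gives $|N_{\theta_{t+1}}|\le b/5$. So $|e_{t+1}|\ge\frac12$ everywhere, and (13) implies $c\le\mu(\Gamma_0+L/2)\le(\Gamma_0+1)/\Gamma$. This is false for large $C_0$, and the induction is complete.

**Step 6: Risk.** By (12), $V(\theta_t)\le\Gamma_0^2b\le\Gamma b$. Also $|\phi_t-f^B|\le C((1-\alpha)^t+\varepsilon)$. Now (5), (9) and (12) yield

$$\mathcal E(f_t)\le C\big(\Gamma_0\mu+\varepsilon^2+(1-\alpha)^{2t}+\Gamma_0^4b^2\nu\big)\le\Gamma\mu+C_0(1-\alpha)^{2t}.\qquad∎$$

### A.4 Proof of Theorem 2.2

We first prove (a).

**Step 1: The distribution.** Set

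$$\mu_0=\frac{r}{24L\log^2n},\qquad k=\Big\lceil\frac{C_*b^2}{\mu_0}\Big\rceil,\qquad d=k+\Big\lfloor\frac n{\log^2n}\Big\rfloor .$$

Here $C_*$ is a large absolute constant, and the constants in Steps 2–4 do not depend on it. With a large enough constant in the assumption on $r$, we have $b^2\le k\le\sqrt n/b$, $d\le n$ and $\alpha\ge n^{-1/2}$.

The input takes values in the *atoms* $0,\mathbf e_1,\dots,\mathbf e_d$, where the $\mathbf e_j$ are the coordinate vectors. With probability $1/3$ each, it is zero, uniform on the first $k$ vectors, or uniform on the others. The labels are $\pm1$, with

$$\eta(x)=\tfrac18\sin\big(k^{-1/2}(x^{(1)}+\dots+x^{(k)})\big).$$

Then $\|\eta\|_{\mathcal A}\le\frac12$, so $A(\eta)\le1$.

Let $\bar y$ be the average training label at each atom. With probability at least $1/2$, all of the following hold.

- Each atom's empirical mass is within a factor two of its true mass, and $|\bar y|\le\frac12$. This follows from Chernoff bounds, since each expected count is at least $\frac13\log^2n$.
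- $\langle\bar y^2\rangle\ge1/(3\log^2n)$. Given the inputs, the last $d-k$ atoms contribute to $n\langle\bar y^2\rangle$ independent terms of mean one and variance at most two. Chebyshev's inequality applies.
- $\|\langle(y-\eta)\tilde x\rangle\|\le10/\sqrt n$. This follows from Markov's inequality, since the second moment is at most $2/n$.

Fix such a sample, any $\mu>0$, and an exact run.

**Step 2: The penalty is explicit.** Every function $N$ on the atoms equals $v^\top\tilde x$, where $v_j=N(\mathbf e_j)-N(0)$ for $j\le d$ and $v_{d+1}=N(0)$. Put $\hat R(N)=\frac L2(\|v\|/b)^{2/L}$.

For a network, $|v_j|$ is at most the norm of column $j$ of $W_1$ times $\prod_{l\ge2}\|W_l\|$. Hence $\|v\|\le V(\theta)$ and $R(\theta)\ge\hat R(N_\theta)$. If $N\ge0$ on the atoms, a single chain of neurons realizes it with $R=\hat R(N)$.

Suppose $f_t\ge-b$ on the atoms, as holds at $t=0$. The average of $q_t$ at each atom is then at least $\psi'(-b)$. Replacing $N$ by $N_+$ does not increase $\|v\|$, and it strictly decreases the stage loss if $N$ has a negative value.

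It follows that $f_{t+1}\ge-b$ on the atoms and $R(\theta_{t+1})=\hat R(N_{\theta_{t+1}})$. Moreover, $f_{t+1}$ minimizes

$$\langle\ell_{q_t}(f)\rangle+\alpha\mu\hat R(f+b)\tag{14}$$

over all real functions on the atoms. By induction, these facts hold at every stage.

**Step 3: A limiting inequality.** Write $R_t=R(\theta_t)$, $S_t=S(\theta_t)$ and $J_t=\langle\ell_y(f_t)\rangle+\mu S_t$. Then $J_0=0$. As in Johnson and Zhang's descent argument, comparison with $\theta_t$ gives

$$\alpha J_{t+1}+(1-\alpha)\langle D(f_{t+1},f_t)\rangle\le\alpha J_t .$$

The loss is bounded below, so $J_t$ decreases to a limit and $\theta_t$ is bounded. Since $(\psi'(u)-\psi'(u'))^2\le2D(u,u')$, we also have $(1-\alpha)(\psi'(f_{t-1})-\psi'(f_t))\to0$ on the atoms.

Consider $t\ge1$ such that $f_t+b$ has $v\ne0$. Along $(1+s)f_t$, the derivative of $\|v\|^2$ at $s=0$ is $2\|v\|^2-2bv_{d+1}\le2\|v\|^2$. The derivative of $\hat R$ is therefore at most $2R_t/L$. Stationarity in (14) at stage $t-1$ gives

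$$\langle(y-\psi'(f_t))f_t\rangle\le2\mu R_t/L+o(1)\qquad(t\to\infty).$$

Both losses satisfy $u\psi'(u)\le2\psi(u)$. Hence

$$J_t\ge-\langle\psi(f_t)\rangle+\mu(1-2/L)R_t-\mu L/2-o(1).\tag{15}$$

**Step 4: No weight decay works.** Suppose that $\mathcal E(f_t)\le c_1/k$ for infinitely many $t$, where $c_1$ is a small absolute constant. We restrict attention to those $t$.

The function $f^B$ is of order $k^{-1/2}$ at $\mathbf e_1,\dots,\mathbf e_k$ and vanishes at the other atoms. With $h=f_t-f^B$, (5) gives

$$\langle\psi(f_t)\rangle\le C/k,\qquad k\,h(0)^2+\sum_{j\le k}h(\mathbf e_j)^2\le Cc_1 .$$

For small $c_1$, this implies $\sum_{j\le k}v_j^2\ge c$. Since $k\ge b^2$, it also implies $v_{d+1}^2\ge b^2-C\sqrt{c_1}$. Thus $\|v\|^2\ge b^2+c$, so (15) applies and

$$S_t\ge\log(\|v\|/b)\ge c/b^2.\tag{16}$$

*Case $\mu\le\mu_0$.* In the first stage, compare with $f=\alpha\bar y$. Its vector $v$ has norm at most $2b(1+\alpha\sqrt n)$. Using $\alpha\sqrt n\ge1$,

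$$\mu\hat R(b+\alpha\bar y)\le\mu_0L(1+\alpha\sqrt n)^{2/L}\le\frac{\alpha}{12\log^2n}.$$

Its data term is $\langle\psi(\alpha\bar y)-\alpha^2\bar y^2\rangle\le-\alpha^2\langle\bar y^2\rangle/2$. Since $\alpha J_1\le Q_0(\theta_1)-Q_0(\theta_0)$, we obtain

$$J_t\le J_1\le-\frac{\alpha}{12\log^2n}-\frac{\mu L}2\le-\mu_0-\frac{\mu L}2 .$$

By (15), $\mu_0\le C/k\le C\mu_0/C_*$. This is false for large $C_*$.

*Case $\mu>\mu_0$.* Here $\langle\psi(f_t)\rangle\le\mu/2$ and $J_t\le0$. For large $t$, (15) gives $(1-2/L)R_t\le L/2+1$. Since $L\ge3$,

$$\|v\|/b\le\Big(\frac{L+2}{L-2}\Big)^{L/2}\le C .$$

Use $J_t\le0$ again, together with $\eta u-\psi(u)\le C\eta^2$ and the third property of the sample. Then

$$\mu S_t\le\langle\eta f_t-\psi(f_t)\rangle+\langle(y-\eta)f_t\rangle\le\frac Ck+\frac{Cb}{\sqrt n}\le\frac{C\mu_0}{C_*b^2}.$$

For large $C_*$, this contradicts (16).

Therefore $\liminf_t\mathcal E(f_t)\ge c_1/k$, which proves (a).

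**Part (b).** This is the standard Assouad argument. Let $k=\lceil\sqrt n\rceil$, and let $x$ be uniform on $\mathbf e_1,\dots,\mathbf e_k$. Set $\eta_s(x)=\frac18\sin(s^\top x/\sqrt k)$, with $s$ uniform on $\{\pm1\}^k$. As before, $A(\eta_s)\le1$.

Two sign vectors that differ in one coordinate give sample laws with Kullback–Leibler divergence at most $3n/(64k^2)\le3/64$. By Pinsker's inequality, the sign of $\hat f(\mathbf e_j)$ differs from $s_j$ with probability at least $0.42$.

Hence, for some $s$, at least $k/5$ signs are wrong with probability at least $1/4$. By (5), each wrong sign contributes at least $c/k^2$ to the excess risk. On that event, $\mathcal E(\hat f)\ge c/\sqrt n$. ∎
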